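\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\FT}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lper}{\mathbb{L}^2_{\mathrm{per}}([0,1])}
\newcommand{\Bspr}{\mathbf{B}^s_{p,r}(M)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{A loss identity for block James--Stein thresholding and a short proof
of its rates in heteroscedastic multichannel deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic function $f$ is seen through $n$ channels, each of which blurs it
with a known ordinary smooth kernel and adds Gaussian white noise. Navarro,
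Chesneau, Fadili and Sassi bounded the mean integrated squared error (MISE),
over Besov balls, of a wavelet block James--Stein (BlockJS) estimator of the
derivative $f^{(d)}$. We give a short and self-contained proof of their
theorem. It rests on an exact formula for the loss of the James--Stein rule,
obtained by expanding a square. Together with the value of one Gaussian
integral, this formula gives the block oracle inequality for correlated noise.
Neither Stein's lemma nor a concentration theorem is needed. For $p<2$ the
proof yields a smaller power of the logarithm than the original statement. A
brief proof of the accompanying lower bound is included.
\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62G07, 62G20.\\
\textbf{Keywords:} block thresholding, James--Stein rule, oracle inequality,
multichannel deconvolution, derivative estimation, wavelets.

\tableofcontents

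\section{Introduction}

\subsection{Problem statement}
Let $\Lper$ be the space of real $1$-periodic functions that are square
integrable on $[0,1]$. The data are the $n$ processes
\begin{equation}\label{model}
dY_v(t)=(f\star g_v)(t)\,dt+\epsilon\,dW_v(t),\qquad t\in[0,1],\quad
v\in\{1,\ldots,n\}.
\end{equation}
Here $\star$ is periodic convolution and $W_1,\ldots,W_n$ are independent
standard Brownian motions. The level $\epsilon>0$ and the kernels
$g_v\in\Lper$ are known, while $f\in\Lper$ is not. Given an integer $d\ge0$,
the task is to recover the weak derivative $f^{(d)}$, assumed to lie in
$\Lper$.

We write $\FT(h)(\ell)=\int_0^1h(t)e^{-2\pi i\ell t}dt$ for
$\ell\in\mathbb{Z}$, and $x_+=\max(x,0)$. The symbols
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mathbb{L}^2([0,1])$ for
functions and to the Euclidean structure for vectors. The $\ell^p$ norm of a
vector is $\|\cdot\|_p$.

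\subsection{Overview of previous work}
Wavelet methods for inverse problems go back to the wavelet--vaguelette
decomposition of Donoho \cite{donoho}; periodic deconvolution with Meyer
wavelets is developed in \cite{jkpr}. Pensky and Sapatinas \cite{ps} treat
functional and multichannel deconvolution for $d=0$ by hard thresholding of
blocks.

BlockJS is due to Cai \cite{cai99}. He analyzed it in white noise by means of
a block oracle inequality, derived from Stein's unbiased risk estimate and
properties of chi-square distributions, and later extended the approach to
derivatives and related inverse problems \cite{cai02}. Penalized blockwise
Stein rules are studied in \cite{ct,marteau}. Chesneau, Fadili and Starck
\cite[Theorem~3.1]{cfs} proved a rate theorem for general noise. Its main
hypothesis bounds the noise energy carried by those blocks in which the norm of
the noise exceeds half the threshold.

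For the model \eqref{model}, the rates of BlockJS were found by Navarro,
Chesneau, Fadili and Sassi \cite[Theorem~4.1]{ncfs}. They bound the fourth
moments of the empirical coefficients, write the noise norm of a block as the
supremum of a Gaussian process, apply the Cirelson--Ibragimov--Sudakov
concentration inequality, and then invoke the theorem of \cite{cfs}. Their
lower bound \cite[Theorem~4.2]{ncfs} uses Fano's lemma and the
Varshamov--Gilbert bound.

\subsection{Contributions and relation to prior work}
This paper proves \cite[Theorem~4.1]{ncfs} directly. Suppose that a block
$y=\theta+z$ is multiplied by the James--Stein factor
$w=(1-\mu^2/\|y\|^2)_+$. Then, for every signal $\theta$ and every error $z$,
\begin{equation}\label{identity}
\|wy-\theta\|^2=(1-w)\,\|\theta\|^2+w\,\bigl(\|z\|^2-\mu^2\bigr).
\end{equation}
The loss is thus a convex combination of a term involving only the signal and a
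term involving only the noise. All that probability has to supply is a bound on
$\E(\|z\|^2-\mu^2)_+$, and this takes one line, whatever the correlations
inside the block. There is no integration by parts, no noncentral chi-square
distribution, no supremum of a process, no fourth moment, and no partition of
the sample space according to the sizes of the signal and the noise. A single
computation then sums the block risks for $p\ge2$ and $p<2$ together.

The simplification lies in the use of \eqref{identity}. The formula specializes
the textbook expression for the squared norm of a convex combination. We know
of no earlier use of it for this purpose, although something so elementary may
well have been noticed. The surrounding ideas are established ones. Comparing a
thresholding rule with an ideal risk is due to Donoho and Johnstone \cite{dj},
and the shape of Proposition~\ref{prop:oracle} is that of Cai's inequalities
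\cite{cai99,cai02}. A deterministic bound on the loss of a block also underlies
\cite{cfs}. Expected positive parts of noise energy minus a penalty occur in
the risk hull approach; see \cite{marteau}. Proposition~\ref{prop:noise} is a
compact form of the variance calculation of \cite{ncfs}, and the summation over
levels is the usual balance of bias and variance. The logarithmic exponent that
we obtain is the one found by Pensky and Sapatinas \cite[Theorem~2]{ps} for
their estimator, with degree of ill-posedness $\delta+d$. The lower bound
follows Assouad's method \cite{assouad,tsybakov}. None of the risk bounds in
these works is used in our proofs.

\subsection{Paper organization}
Sections~\ref{sec:wav} and~\ref{sec:est} recall the setting and the estimator
of \cite{ncfs}. The two theorems are stated in Section~\ref{sec:res}, and
Section~\ref{sec:concl} comments on the scope of the method. All proofs are in
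Section~\ref{sec:proofs}.

\section{Wavelets and Besov balls}\label{sec:wav}

\subsection{Periodized Meyer wavelets}
Let $\phi_{j,k}$ and $\psi_{j,k}$, $0\le k<2^j$, be the real periodized Meyer
scaling functions and wavelets \cite{meyer}. There is an integer $j_*\ge0$ for
which the following standard properties hold at all levels $j\ge j_*$.
\begin{itemize}
\item[(W1)] The functions $\phi_{j,k}$, together with the $\psi_{j',k}$ for
$j'\ge j$, form an orthonormal basis of $\Lper$.
\item[(W2)] The functions $\phi_{j,k}$ and $\psi_{j,k}$ are trigonometric
polynomials of degree at most $2^{j+1}$.
\item[(W3)] One has $\FT(\psi_{j,k})(\ell)=0$ for $|\ell|<2^j/3$, and
$\sup_t\sum_k|\psi_{j,k}(t)|\le C_\psi2^{j/2}$ for a constant $C_\psi$.
\end{itemize}
Only (W1) and (W2) are needed for the upper bound.

\subsection{Besov balls}
For $h\in\Lper$, put $\alpha_{j,k}=\langle h,\phi_{j,k}\rangle$ and
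$\beta_{j,k}=\langle h,\psi_{j,k}\rangle$, and collect the coefficients of
level $j$ in vectors $\alpha_j,\beta_j\in\R^{2^j}$. Let $s,M>0$ and
$1\le p,r\le\infty$. As in \cite{ncfs}, the ball $\Bspr$ consists of the
functions $h$ with $\int_0^1|h|^p\le M$ and
\begin{equation}\label{besov}
2^{j_*(1/2-1/p)}\|\alpha_{j_*}\|_p+
\Bigl(\sum_{j\ge j_*}\bigl(2^{j(s+1/2-1/p)}\|\beta_j\|_p\bigr)^r\Bigr)^{1/r}
\le M^*,
\end{equation}
where the radius $M^*>0$ is determined by $M$. The usual changes apply when $p$
or $r$ is infinite. Set
\[
u=\min(p,2),\qquad a=\frac1u-\frac12=\Bigl(\frac1p-\frac12\Bigr)_+ .
\]
The upper bound uses only the following consequence of \eqref{besov}:
\begin{equation}\label{level}
\|\beta_j\|\le\|\beta_j\|_u\le M^*2^{-j(s-a)},\qquad j\ge j_*.
\end{equation}
This is immediate for $p\le2$. For $p>2$ it follows from H\"older's inequality
$\|\beta_j\|_2\le2^{j(1/2-1/p)}\|\beta_j\|_p$.

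\section{The deconvolution BlockJS estimator}\label{sec:est}

\subsection{The ordinary smoothness assumption}
The kernels are required to satisfy
\begin{equation}\label{smooth}
c_g(1+\sigma_v^2\ell^2)^{-\delta/2}\le|\FT(g_v)(\ell)|\le
C_g(1+\sigma_v^2\ell^2)^{-\delta/2},\qquad \ell\in\mathbb{Z},\quad 1\le v\le n,
\end{equation}
with constants $c_g,C_g>0$, $\delta>1$ and arbitrary positive scales
$\sigma_v$. Define
\[
\omega_v=(1+\sigma_v^2)^{-\delta},\qquad \rho_n=\sum_{v=1}^n\omega_v,\qquad
q=2\delta+2d+1 .
\]
Throughout, $\rho_n\ge e$ and $\rho_n\to\infty$. This is equivalent to the
standing assumption on $\rho_n$ in \cite[Section~3.1]{ncfs}.

\subsection{BlockJS estimator}
For a real trigonometric polynomial $h$, let
\begin{equation}\label{T}
U_vh(t)=\sum_{\ell\in\mathbb{Z}}(2\pi i\ell)^d\,
\frac{\overline{\FT(h)(\ell)}}{\FT(g_v)(\ell)}\,e^{-2\pi i\ell t},
\qquad
T(h)=\frac1{\rho_n}\sum_{v=1}^n\omega_v\int_0^1U_vh(t)\,dY_v(t).
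\end{equation}
The terms of index $\ell$ and $-\ell$ are conjugate, so $U_vh$ is real. The
empirical coefficients of \cite{ncfs} are $\widehat\alpha_{j,k}=T(\phi_{j,k})$
and $\widehat\beta_{j,k}=T(\psi_{j,k})$. The block length and the extreme
levels are
\[
L=\lfloor\log\rho_n\rfloor,\qquad j_1=\lfloor\log_2\log\rho_n\rfloor,\qquad
j_2=\lfloor q^{-1}\log_2(\rho_n/\log\rho_n)\rfloor .
\]
We take $n$ so large that $j_*\le j_1\le j_2$.

In \cite{ncfs}, each level is partitioned into consecutive blocks of length
$L$. When $L$ does not divide $2^j$, the remaining indices must form a shorter
block or be added to the last one. To cover either convention, we let
$\mathcal{B}_j$ be any fixed partition of $\{0,\ldots,2^j-1\}$ into at most
$\lceil2^j/L\rceil$ blocks, each of size at most $2L$. For $B\in\mathcal{B}_j$,
write $\widehat\beta_{j,B}=(\widehat\beta_{j,k})_{k\in B}$, and similarly
$\beta_{j,B}$. Given $\lambda>0$, the estimator is
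\begin{equation}\label{est}
\widehat{f^{(d)}}=\sum_{k=0}^{2^{j_1}-1}\widehat\alpha_{j_1,k}\phi_{j_1,k}
+\sum_{j=j_1}^{j_2}\sum_{B\in\mathcal{B}_j}
\Bigl(1-\frac{\mu_j^2}{\|\widehat\beta_{j,B}\|^2}\Bigr)_+
\sum_{k\in B}\widehat\beta_{j,k}\psi_{j,k},
\end{equation}
where $\mu_j^2=\lambda\epsilon^2L\,2^{2j(\delta+d)}/\rho_n$. The shrinkage
factor of a zero block is taken to be $0$.

\section{Minimaxity results over Besov balls}\label{sec:res}

\subsection{Upper bound for the MISE}
The main result gives the rate of \eqref{est} under an explicit condition on
$\lambda$. Put
\[
\kappa=c_g^{-2}(2\pi)^{2d}4^{\delta+d}.
\]

\begin{theorem}\label{thm:upper}
In the model \eqref{model}, assume \eqref{smooth}, and let $\widehat{f^{(d)}}$
be given by \eqref{est} with a fixed $\lambda\ge8\kappa$. Let $M>0$,
$1\le p,r\le\infty$ and $s>1/p$. If $p<2$, assume also that
$s>(1/p-1/2)q$. Then there is a constant $C$, independent of $n$, such that for
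all large $n$
\[
\sup_{f^{(d)}\in\Bspr}\E\bigl\|\widehat{f^{(d)}}-f^{(d)}\bigr\|^2\le
C\,\rho_n^{-2s/(2s+q)}(\log\rho_n)^{2aq/(2s+q)} .
\]
In particular, the supremum is at most $C\varphi_n$, where
\[
\varphi_n=
\begin{cases}
\rho_n^{-2s/(2s+2\delta+2d+1)}&\text{if }p\ge2,\\[2pt]
(\log\rho_n/\rho_n)^{2s/(2s+2\delta+2d+1)}&\text{if }1\le p<2.
\end{cases}
\]
\end{theorem}

The bound $C\varphi_n$ is \cite[Theorem~4.1]{ncfs}. It follows from the first
bound because $a=0$ when $p\ge2$, and $aq<s$ when $p<2$.

\subsection{Lower bound for the MISE}
For completeness we also prove \cite[Theorem~4.2]{ncfs}, keeping track of the
radius.

\begin{theorem}\label{thm:lower}
In the model \eqref{model}, assume \eqref{smooth}, and put
$\rho_n^*=\sum_{v=1}^n\sigma_v^{-2\delta}$. Let $s,M>0$ and
$1\le p,r\le\infty$. Then there is a constant $c>0$, independent of $n$ and
$M$, such that for all large $n$ every estimator $\widetilde{f^{(d)}}$
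satisfies
\[
\sup_{f^{(d)}\in\Bspr}\E\bigl\|\widetilde{f^{(d)}}-f^{(d)}\bigr\|^2\ge
c\,(M^*)^{2q/(2s+q)}(\rho_n^*)^{-2s/(2s+q)} .
\]
\end{theorem}

We have $\rho_n\le\rho_n^*\le(1+\max_v\sigma_v^{-2})^\delta\rho_n$. Hence, when
the $\sigma_v$ are bounded away from zero, the two theorems give the same rate
for $p\ge2$, and rates that differ by a logarithmic factor for $p<2$.

\begin{remark}
The constant in Theorem~\ref{thm:upper} depends only on $s$, $p$, $M^*$,
$\delta$, $d$, $c_g$, $\epsilon$ and $\lambda$. In \cite{ncfs} the constant is
introduced before the Besov ball, but it has to be read as depending on the
ball: Theorem~\ref{thm:lower}, with $p=2$ and all $\sigma_v=1$, shows that it
must grow with $M^*$. The estimator itself does not depend on $s$, $p$, $r$
or $M$.
\end{remark}

\section{Conclusion and perspectives}\label{sec:concl}
Identity \eqref{identity} reduces the analysis of BlockJS to a deterministic
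sum and to the mean excess $\E(\|z\|^2-\mu^2)_+$ of the noise energy over the
squared threshold. Since the identity holds for every realization of the noise,
the same reduction is available in non-Gaussian models, where only the estimate
of this excess would have to change. We have not optimized the numerical
constants, and the condition $\lambda\ge8\kappa$ is not meant as practical
advice.

\section{Proofs}\label{sec:proofs}
From now on $\alpha_{j,k}$ and $\beta_{j,k}$ are the coefficients of $f^{(d)}$.
The letter $C$ stands for constants that do not depend on $n$, $j$ or $f$.

\subsection{Preparatory results}

\begin{lemma}[Loss identity]\label{lem:id}
Let $\theta,z\in\R^m$, $\mu>0$, $y=\theta+z$ and $w=(1-\mu^2/\|y\|^2)_+$. Then
\eqref{identity} holds, and
\begin{equation}\label{pathwise}
\|wy-\theta\|^2\le\min(\|\theta\|^2,4\mu^2)+2\,(\|z\|^2-\mu^2)_+ .
\end{equation}
\end{lemma}

\begin{proof}
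Since $wy-\theta=wz-(1-w)\theta$, expanding the squares gives
\[
\|wy-\theta\|^2=(1-w)\|\theta\|^2+w\|z\|^2-w(1-w)\|y\|^2 .
\]
By the definition of $w$ we have $(1-w)\|y\|^2\le\mu^2$, with equality unless
$w=0$. The subtracted term is therefore $w\mu^2$, which proves
\eqref{identity}.

By \eqref{identity}, the loss is at most $\|\theta\|^2+(\|z\|^2-\mu^2)_+$.
Inserting $\|\theta\|^2\le2\|y\|^2+2\|z\|^2$ in \eqref{identity} shows that it
is also at most $2\mu^2+2\|z\|^2=4\mu^2+2(\|z\|^2-\mu^2)$.
\end{proof}

\begin{proposition}[Block oracle inequality]\label{prop:oracle}
In Lemma~\ref{lem:id}, let $\theta$ be fixed and let $z$ be a centered Gaussian
vector with covariance matrix at most $\tau^2I$, where $\tau>0$. If $m\le2L$
and $\mu^2\ge8L\tau^2$, then
\[
\E\|wy-\theta\|^2\le4\min(\|\theta\|^2,\mu^2)+8\tau^2e^{-L}.
\]
\end{proposition}

\begin{proof}
In an orthonormal eigenbasis of the covariance matrix, the coordinates of $z$
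are independent with variances at most $\tau^2$. Now $x_+\le e^x$, and
$\E e^{\xi^2/4}=\sqrt2$ for $\xi\sim\mathcal{N}(0,1)$. Hence
\[
\E(\|z\|^2-\mu^2)_+\le4\tau^2\,\E\exp\Bigl(\frac{\|z\|^2-\mu^2}{4\tau^2}\Bigr)
\le4\tau^2\,2^{m/2}e^{-2L}\le4\tau^2e^{-L}.
\]
Take expectations in \eqref{pathwise}.
\end{proof}

\begin{proposition}[Noise in the empirical coefficients]\label{prop:noise}
For $j\ge j_*$, each of the vectors $(\widehat\alpha_{j,k}-\alpha_{j,k})_k$ and
$(\widehat\beta_{j,k}-\beta_{j,k})_k$ is centered Gaussian with covariance
matrix at most $\tau_j^2I$, where
$\tau_j^2=\kappa\epsilon^22^{2j(\delta+d)}/\rho_n$.
\end{proposition}

\begin{proof}
Let $h=\sum_kb_k\phi_{j,k}$ or $h=\sum_kb_k\psi_{j,k}$, where $b$ is a real
unit vector. Then $\|h\|=1$. By (W2), the frequencies of $h$ satisfy
$|\ell|\le2^{j+1}$, and so
$1+\sigma_v^2\ell^2\le(1+\sigma_v^2)4^{j+1}$. Parseval's identity and
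\eqref{smooth} give
\[
\langle f\star g_v,U_vh\rangle=\langle f^{(d)},h\rangle,\qquad
\|U_vh\|^2\le\max_{|\ell|\le2^{j+1}}
\frac{(2\pi\ell)^{2d}}{|\FT(g_v)(\ell)|^2}
\le\frac{\kappa\,2^{2j(\delta+d)}}{\omega_v}.
\]
The inner product of $b$ with the vector in question is therefore
\[
T(h)-\langle f^{(d)},h\rangle
=\frac{\epsilon}{\rho_n}\sum_{v=1}^n\omega_v\int_0^1U_vh\,dW_v .
\]
This is a centered Gaussian variable with variance
$\epsilon^2\rho_n^{-2}\sum_v\omega_v^2\|U_vh\|^2\le\tau_j^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
For real $x$, put $V_x=2^{qx}/\rho_n$. Then
$2^j\tau_j^2=\kappa\epsilon^2V_j$ and
$\mu_j^2=\lambda\epsilon^2L2^{-j}V_j\ge8L\tau_j^2$. By
Proposition~\ref{prop:noise}, we may apply Proposition~\ref{prop:oracle} to
each of the at most $2^j$ blocks of level $j$. With (W1), this yields
\begin{equation}\label{decomp}
\E\bigl\|\widehat{f^{(d)}}-f^{(d)}\bigr\|^2\le
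4\sum_{j=j_1}^{j_2}S_j
+\kappa\epsilon^2\Bigl(V_{j_1}+8e^{-L}\sum_{j=j_1}^{j_2}V_j\Bigr)
+\sum_{j>j_2}\|\beta_j\|^2,
\end{equation}
where $S_j=\sum_{B\in\mathcal{B}_j}\min(\|\beta_{j,B}\|^2,\mu_j^2)$.

\medskip\noindent\emph{The main term.}
For $j\ge j_1$ we have $2^j>L/2$. So level $j$ has at most $3\cdot2^j/L$
blocks, and $S_j\le CV_j$. Moreover, $u\le2$ and $2-u=2au$, so that
\[
\min(\|\beta_{j,B}\|^2,\mu_j^2)\le\mu_j^{2-u}\|\beta_{j,B}\|^u
\le\mu_j^{2au}\|\beta_{j,B}\|_u^u .
\]
Summing over $B$ and using \eqref{level}, we obtain
\[
S_j\le C\min\bigl(V_j,\ (L^aV_j^a\,2^{-js})^u\bigr).
\]
Define the real number $J$ by $2^{J(2s+q)}=L^{2a}\rho_n$, that is,
$L^a2^{-Js}=V_J^{1/2}$. As $(a+1/2)u=1$, both entries of the minimum equal
$V_J$ at $j=J$. Thus
\[
S_j\le CV_J\min\bigl(2^{q(j-J)},\ 2^{-u(s-aq)(j-J)}\bigr).
\]
Since $s>aq$, the right-hand side decays geometrically on both sides of $J$,
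and
\[
\sum_{j=j_1}^{j_2}S_j\le CV_J=C\rho_n^{-2s/(2s+q)}L^{2aq/(2s+q)} .
\]
This is the announced rate. It remains to see that the other two terms of
\eqref{decomp} are $O(\rho_n^{-2s/(2s+q)})$.

\medskip\noindent\emph{The remainders.}
We have $V_{j_1}\le(\log\rho_n)^q/\rho_n$, $e^{-L}\le e/\rho_n$ and
$\sum_{j\le j_2}V_j\le2V_{j_2}\le2$. The second term is therefore at most
$C(\log\rho_n)^q/\rho_n$, which is small enough. By \eqref{level}, the third
term is at most
\[
C\,2^{-2j_2(s-a)}\le C(\log\rho_n/\rho_n)^{2(s-a)/q}.
\]
This is small enough provided that $(s-a)/q>s/(2s+q)$, or equivalently
$2s(s-a)>aq$. For $p\ge2$ this holds because $a=0$. For $p<2$, the hypothesis
$s>1/p$ means $s-a>1/2$, whence $2s(s-a)>s>aq$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Put $\kappa_*=4\epsilon^{-2}C_g^2\,9^{\delta+d}$. Let $j$ be the least integer
with $2^{j(2s+q)}\ge\kappa_*(M^*)^2\rho_n^*$, and let
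$\gamma=M^*2^{-j(s+1/2)}$. Since $\rho_n^*\ge\rho_n$, the level $j$ tends to
infinity with $n$. By (W3), for each $\zeta\in\{-1,1\}^{2^j}$ there is a unique
real trigonometric polynomial $f_\zeta$ of mean zero with
\[
f_\zeta^{(d)}=\gamma\sum_k\zeta_k\psi_{j,k}.
\]
This derivative satisfies \eqref{besov}, and it is bounded in absolute value by
$C_\psi M^*2^{-js}$. It thus lies in $\Bspr$ for large $n$. Let $\Prob_\zeta$
be the law of the data when $f=f_\zeta$.

Suppose that $\zeta$ and $\zeta'$ differ only in coordinate $k$. The
frequencies of $\psi_{j,k}$ satisfy $|\ell|\ge2^j/3$, and
$|\FT(g_v)(\ell)|\le C_g(\sigma_v|\ell|)^{-\delta}$. By Parseval's identity,
\[
D^2:=\epsilon^{-2}\sum_{v=1}^n\|(f_\zeta-f_{\zeta'})\star g_v\|^2
\le\kappa_*\gamma^2\rho_n^*\,2^{-2j(\delta+d)}\le1 .
\]
By the Cameron--Martin formula,
$\Lambda=\log(d\Prob_{\zeta'}/d\Prob_\zeta)$ has law
$\mathcal{N}(-D^2/2,D^2)$ under $\Prob_\zeta$ and $\mathcal{N}(D^2/2,D^2)$
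under $\Prob_{\zeta'}$. With $\Phi$ the standard normal distribution function,
\[
\int\min(d\Prob_\zeta,d\Prob_{\zeta'})
=\Prob_\zeta(\Lambda\ge0)+\Prob_{\zeta'}(\Lambda<0)=2\Phi(-D/2)\ge\tfrac12 .
\]
Let $\widetilde\beta_k=\langle\widetilde{f^{(d)}},\psi_{j,k}\rangle$. Since
$(x-\gamma)^2+(x+\gamma)^2\ge2\gamma^2$ for all real $x$, it follows that
\[
\E_\zeta(\widetilde\beta_k-\gamma\zeta_k)^2
+\E_{\zeta'}(\widetilde\beta_k-\gamma\zeta'_k)^2\ge\gamma^2 .
\]
Average over $\zeta$, sum over $k$, and apply Bessel's inequality:
\[
\max_\zeta\E_\zeta\bigl\|\widetilde{f^{(d)}}-f_\zeta^{(d)}\bigr\|^2
\ge\tfrac12\,2^j\gamma^2=\tfrac12(M^*)^22^{-2js}.
\]
The minimality of $j$ gives $2^j<2(\kappa_*(M^*)^2\rho_n^*)^{1/(2s+q)}$, and
the theorem follows.
\end{proof}

\end{document}
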